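# Adversarial Feature Bagging Provides Optimal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature bagging with subsampling ratio $q$ stabilizes every bounded learner: the squared changes in its prediction, summed over all single-feature removals, are of order at most $q/(1-q)$. We determine how far this is from the best that any black-box method can do. The optimal methods are forms of bagging in which two opposing players choose the features to discard. One of them is lossless. For any level $K$, it gives every learner, bounded or not, total instability at most $2K$ on all datasets, and it leaves the prediction unchanged wherever the learner already had instability at most $K$ on all feature subsets. The constant $2$ is sharp. We then find the best guarantee available from $Q$ refits. It is the bagging bound divided by $\log Q$, down to an explicit floor, with matching upper and lower bounds. Averaging is therefore suboptimal, and polynomial-time methods improve on it by exactly a logarithmic factor. Finally, we compute the exact stability–risk frontier for a class of problems with redundant features, where bagging can need exponentially more redundancy than the optimum.

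**Keywords:** stability, bagging, feature instability, Lipschitz extension, query complexity.

## 1 Introduction

A prediction is hard to trust if withholding one observation or one covariate changes it sharply. Soloff, Barber and Willett (2024) showed that bagging controls the first kind of sensitivity for every bounded learner. Ma and Sun (2026) introduced a measure of the second kind, the feature instability

$$\mathrm{FI}=\frac1d\sum_{j=1}^d\big(f(\mathbf x)-f^{:,-j}(\mathbf x)\big)^2,$$

where $f^{:,-j}$ is refitted without feature $j$. They proved that feature bagging of a bounded learner with subsampling ratio $q$ satisfies, on every dataset,

$$d\cdot \mathrm{FI}\lesssim \frac{q}{1-q}.\tag{1}$$

This guarantee has a price. Every base learner loses a fraction $1-q$ of its features, whether or not it needed stabilizing. The bound (1) is tight for averaging, but averaging is only one way to use a learner. We therefore ask:

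> *What is the best way to make an arbitrary learner stable, and how close does feature bagging come?*

Our answer has three parts.

1. **Stabilization can be lossless.** We construct a method that guarantees $d\cdot\mathrm{FI}\le 2K$ for every learner on every dataset. It moves the prediction by at most twice the uniform distance to the nearest $K$-stable learner. In particular, it does not move a $K$-stable learner at all. No method with this last property has a constant below $2$ (Theorem 1).

2. **We find the optimal guarantee for a given number of refits.** Consider methods that refit the learner $Q$ times and respect its prediction when all subsets of at least $qd$ features agree. The best guarantee among them has order
$$\frac{q}{1-q}\cdot\frac{1}{\min\{\log Q,\ qd,\ (1-q)d\}}$$
(Theorems 2 and 3). The upper bound improves (1) by an unbounded factor. The lower bound covers all adaptive and randomized methods.

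3. **We determine an exact stability–risk frontier.** When each feature subset either determines the response or is independent of it, our first method attains the smallest risk among all stable learners (Theorem 4). For an interaction of $k$ variables, each recorded $r$ times, accurate prediction requires instability of order $k^{1/(2^r-1)}$. Bagging requires $k^{1/r}$.

Section 2 gives the definitions. Section 3 contains the model-free results, which apply equally to the removal of instances. Section 4 treats two statistical models. All proofs are in the appendix.

### 1.1 Related Works

**Stability and bagging.** Algorithmic stability is a classical route to generalization (Bousquet and Elisseeff, 2002). Assumption-free guarantees for bagging are due to Soloff et al. (2024) for instances and Ma and Sun (2026) for features. Barber and Samworth (2026) treat ensembling under more general perturbations. These results analyze averaging, and the tightness result of Soloff et al. concerns bagging itself. Chakraborty et al. (2026) study accuracy under stability constraints as a minimax estimation problem. We instead fix an arbitrary learner and optimize over all ways of using it.

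**Black-box sensitivity control.** The closest precedents come from differential privacy. They include Lipschitz filters (Jha and Raskhodnikova, 2013), sensitivity preprocessing (Cummings and Durfee, 2020), and the extension of private algorithms at twice the privacy parameter (Borgs et al., 2018). Linder et al. (2025) and Steinke and Steinke (2025) study the query cost of private black-box evaluation. These works control the effect of the *worst* single removal. That does not suffice here: a learner with $d\cdot\mathrm{FI}\le K$ can change by $\sqrt K$ on one removal, and a $\sqrt K$-Lipschitz filter ensures only $d\cdot\mathrm{FI}\le Kd$.

**Techniques.** Our sup–inf construction is modeled on the double envelope of Lasry and Lions (1986). Kornowski and Shamir (2022) proved a continuous counterpart of the contrast between such envelopes and efficient averaging. The one-player version of our first game solves a graph eikonal equation (Calder and Ettehad, 2022). The lower bound uses a hidden partition, as in Feige et al. (2011). The staged construction behind the exponent $1/(2^r-1)$ resembles that of Belovs (2012).

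## 2 Basic Concepts

### 2.1 Stability and Stabilizers

Fix a dataset $\mathcal D$ with features $[d]$, a test point $\mathbf x$, and a base learner $\mathcal A_0$. If the learner is randomized, fix its seed. For $S\subseteq[d]$, let
$$f(S)=\mathcal A_0(\mathcal D^{:,S})(\mathbf x)\in\mathbb R$$
be the prediction made from the features in $S$. Write $S-j$ for $S\setminus\{j\}$.

**Definition 1.** The *total instability* of $f$ at $S$ is
$$\mathcal If(S)=\sum_{j\in S}\big(f(S-j)-f(S)\big)^2 .$$
We call $f$ *$K$-stable below $S$* if $\mathcal If(U)\le K$ for all $U\subseteq S$, and *$K$-stable* if this holds for $S=[d]$.

Thus $\mathcal If([d])=d\cdot\mathrm{FI}$.

**Definition 2.** A *stabilizer* $W$ is a possibly randomized rule that receives $S$, calls $f$ on subsets of $S$, and returns a number $Wf(S)$. It *guarantees* $K'$ on a class of functions if $\mathbb E\,\mathcal I(Wf)(S)\le K'$ for every $f$ in the class and every $S$.

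Each call is one refit of the base learner. All our bounds hold however the seeds of $W$ at $S$ and $S-j$ are coupled. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.2 Feature Bagging

Let $Z_q\subseteq[d]$ contain each feature independently with probability $1-q$, and let $P_q$ be its law. Feature bagging is the stabilizer
$$\mathcal B_qf(S)=\mathbb E f(S\setminus Z_q).$$
It guarantees $q/(1-q)$ on $[0,1]$-valued functions (Lemma S.2). This is (1) for independent subsampling, which is more convenient here than subsampling a fixed number of features.

### 2.3 Adversarial Feature Bagging

We let the data determine the law of the discarded set through a game. Two players choose laws $\mu$ and $\nu$ on subsets of $[d]$. Sets $R\sim\mu$ and $R'\sim\nu$ are drawn independently, and both are discarded. The first player wants a large prediction, the second wants a small one, and each pays for its law.

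**Definition 3.** For convex penalties $\Gamma_1,\Gamma_2$, *adversarial feature bagging* returns
$$\sup_\mu\,\inf_\nu\ \Big\{\mathbb E f\big(S\setminus(R\cup R')\big)-\Gamma_1(\mu)+\Gamma_2(\nu)\Big\}.\tag{2}$$

Suppose that many single removals would raise the value of this game. The first player can then make one of them at random and play optimally afterwards, so the value at $S$ must already be high. The second player does the same for removals that lower the value. Because the players move simultaneously, the minimax theorem lets both arguments apply to the same number.

Our first penalty is dual to the total instability.

**Definition 4.** A *deletion strategy* starts from $R=\varnothing$ and makes a bounded number of moves, each depending on earlier outcomes. A *free move* draws a random variable with finitely many values. A *paid move* chooses a probability vector $p$ on $[d]$, pays $\|p\|_2$, and adds a feature $j\sim p$ to $R$. We write $\operatorname{cost}(\mu)$ for the infimum of the expected total payment over strategies whose final set has law $\mu$.

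A paid move that deletes a specified feature costs $1$. One that deletes a uniformly random feature costs $d^{-1/2}$.

## 3 Model-free Feature Stability

### 3.1 Lossless Stabilization

Let $\mathcal G_\lambda f(S)$ be the value (2) with $\Gamma_1=\Gamma_2=\lambda\operatorname{cost}$.

**Theorem 1 (Lossless stabilization).** *Let $K>0$, and let $f$ be any real function on subsets of $[d]$.*

*(a) The function $\mathcal G_{\sqrt K}f$ is $2K$-stable.*

*(b) For every $S$ and every $h$ that is $K$-stable below $S$,*
$$|\mathcal G_{\sqrt K}f(S)-f(S)|\le 2\max_{U\subseteq S}|f(U)-h(U)|.$$
*In particular, $\mathcal G_{\sqrt K}f(S)=f(S)$ whenever $f$ is $K$-stable below $S$.*

*(c) Let $\ell\ge1$ be an integer. Suppose that $f$ takes values in $[0,1]$ and that $\mathcal If(U)\le K$ for all $U\subseteq S$ with $|S\setminus U|<\ell$. Then $\mathcal G_\lambda f(S)=f(S)$ for $\lambda\ge\sqrt K+\sqrt d/\ell$.*

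*(d) Let $d$ be even. A stabilizer that returns $f(S)$ whenever $f$ is $K$-stable below $S$ cannot guarantee less than $2K$.*

A stability bound proved under favorable conditions can therefore be made unconditional. If a learner is $K$-stable on the datasets we expect, its stabilized version makes exactly the same predictions there and is $2K$-stable everywhere else. The method does not need to know which datasets are the favorable ones. By (c), for bounded learners it suffices to have stability within about $\sqrt{d/K}$ removals.

The stabilizer $\mathcal G_\lambda$ may call the learner on every feature subset. Corollary 1 will show that a superpolynomial cost cannot be avoided.

### 3.2 Improving the Bagging Bound

A different penalty gives a game that can be solved by sampling. Fix $L\ge1$. For $a,b\in(0,1]$, let $V_{a,b}f(S)$ be the value (2) with
$$\Gamma_1(\mu)=\mathrm{KL}(\mu\|P_a)/L,\qquad \Gamma_2(\nu)=\mathrm{KL}(\nu\|P_b)/L.$$
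We average over the ways of dividing the subsampling between the players. Given $q\in(0,1)$, set
$$q_2=\max\{q,1/2\},\qquad q_1=q/q_2,\qquad M=\lceil L^2d\rceil,\qquad \theta=q_2^{1/M},$$
and define
$$\mathcal H_{q,L}f=\frac1M\sum_{i=0}^{M-1}\mathcal B_{q_1\theta}\,V_{\theta^{i},\,\theta^{M-1-i}}f .\tag{3}$$
In every summand, the three subsampling ratios multiply to $q$.

**Theorem 2 (Stability beyond averaging).** *Let $f$ take values in $[0,1]$, and let $U=S\setminus Z_q$.*

*(a) The total instability satisfies*
$$\mathcal I(\mathcal H_{q,L}f)(S)\le\frac5L\cdot\frac q{1-q}.$$

*(b) The prediction satisfies*
$$-\frac1L\log\mathbb Ee^{-Lf(U)}\le\mathcal H_{q,L}f(S)\le\frac1L\log\mathbb Ee^{Lf(U)}.$$

*(c) For every $N$, one can estimate $\mathcal H_{q,L}f(S)$ with root mean squared error at most $13e^{3L}/\sqrt N$ from $N^3$ calls, each on a subset distributed as $U$.*

Part (a) divides the bagging bound by $L/5$ at the same subsampling ratio and with no further assumption. Part (b) describes the accuracy. If a member of the ordinary ensemble predicts within an interval $J$ except with probability $e^{-L}$, then $\mathcal H_{q,L}f(S)$ lies within $(\log2)/L$ of $J$. By (c), the choice $L\asymp\log d$ needs polynomially many refits. The remaining computation is concave maximization over a simplex.

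### 3.3 Finite Bagging

We next show that the exponential dependence on $L$ is necessary. A constant output is perfectly stable, so a lower bound needs an accuracy requirement. We use a weak one, which bagging with subsets of size $s$ satisfies.

**Definition 5.** A stabilizer is *$s$-faithful* if $\mathbb E|Wf(S)-z|\le1/8$ whenever $|S|\ge(d+s)/2$ and $f$ equals a constant $z$ on all subsets of $S$ of size at least $s$. Let $K^*(d,s,Q)$ be the infimum of the guarantees, on $[0,1]$-valued functions, of $s$-faithful stabilizers that make at most $Q$ calls.

**Theorem 3 (Optimal stability from $Q$ refits).** *There is an absolute constant $C_0$ such that, if $s=qd$ is an integer, $\min\{s,d-s\}\ge C_0$ and $Q\ge d^7$, then*
$$K^*(d,s,Q)\asymp\frac{q}{1-q}\cdot\frac1{\min\{\log Q,\ s,\ d-s\}}.$$
*The lower bound holds for every $Q\ge2$ and allows unlimited computation between calls.*

The factor $q/(1-q)$ in (1) is thus intrinsic to black-box stabilization. An average stops improving once its Monte Carlo error is negligible, whereas the optimal guarantee keeps decreasing like $1/\log Q$. For fixed $q$ and polynomial $Q$, the bagging guarantee exceeds the optimum by a factor of order exactly $\log d$.

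The same arguments give the price of preserving learners that are already stable.

**Corollary 1.** *Let $d$ be sufficiently large and $1\le K\le\sqrt d$. Consider stabilizers on $[0,1]$-valued functions such that $\mathbb E|Wf(S)-f(S)|\le1/8$ whenever $f$ is $K$-stable below $S$. There is an absolute $c>0$ such that, with $2\le Q\le\exp(c\sqrt{d/K})$ calls, every guarantee satisfies*
$$K'\gtrsim\sqrt{Kd}/\log Q.$$
*The order $\sqrt{Kd}/\log d$ is attained with $d^9$ calls.*

In particular, a guarantee of order $K$, as in Theorem 1, requires $\exp(\Omega(\sqrt{d/K}))$ refits.

Nothing in this section uses the meaning of the index set. Taking it to be the $n$ instances gives the same results for instance instability, $\mathrm{II}$. Taking it to be the instances and features together controls $n\cdot\mathrm{II}+d\cdot\mathrm{FI}$.

## 4 Stability under Model Assumptions

### 4.1 Redundant Features

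Let $(\mathcal D,\mathbf x,y)$ be random, with the test response $y$ uniform on $\{-1,1\}$. Call $S$ *sufficient* if $(\mathcal D^{:,S},\mathbf x^S)$ determines $y$, and *void* if it is independent of $y$. Assume that every set is one or the other, that $[d]$ is sufficient, and that $\varnothing$ is void. The Bayes rule $f$ equals $y$ on sufficient sets and $0$ on void sets. Define
$$u(S)=\inf\{\operatorname{cost}(\mu): S\setminus R\text{ is void almost surely when }R\sim\mu\}.$$

**Theorem 4 (Stability–risk frontier).** *Among all learners $g$ that are almost surely $K$-stable,*
$$\min_g\ \mathbb E\big(g([d])-y\big)^2=\big(1-\sqrt K\,u([d])\big)_+^2 .$$
*The minimum is attained by $\mathcal G_{\sqrt K}f$.*

By Theorem 1, this minimizer is also $2K$-stable on datasets outside the model. Zero risk is attainable exactly when $K\ge K_0:=u([d])^{-2}$. The next result compares this threshold with bagging.

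**Corollary 2.** *Let $y=z_1\cdots z_k$ for independent uniform signs $z_i$, independent of $\mathcal D$. Let the test features consist of $r$ copies of each $z_i$. Then*
$$\frac{k^{1/(2^r-1)}}{8r^2}\le K_0\le8\,(2k)^{1/(2^r-1)}.$$
*If feature bagging of any $[-1,1]$-valued learner has risk at most $1/4$, then $q/(1-q)\ge k^{1/r}-1$. If that learner is the Bayes rule and $k\ge2^r$, the bagged rule has total instability at least $\lfloor k^{1/r}\rfloor/64$ at some feature set.*

With three copies, the optimal instability has order $k^{1/7}$, against $k^{1/3}$ for bagging. To combine accuracy with bounded instability, bagging needs $r\gtrsim\log k$ copies. Adversarial bagging needs only $r=\log_2\log_2k+O(1)$.

### 4.2 The Linear Model

Theorem 1 also covers unbounded learners, to which (1) does not apply. Consider the linear model of Ma and Sun (2026). The rows of $\mathbf X$ and the test point are $\mathcal N(0,\mathbf I_d)$, the coefficient vector is $\mathcal N(0,\mathbf I_d/d)$, and the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, all independently. Let $d/n\to\gamma\in(0,\infty)$. Let $f(S)$ be the ridge prediction with penalty $\tau=\sigma^2d$, so that $f([d])$ is the Bayes rule.

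**Proposition 1.** *Fix $\lambda>4+4(1+\gamma^{-1/2})^2/\sigma^2$. Then $\mathcal G_\lambda f([d])=f([d])$ with probability $1-e^{-\Omega(\sqrt d)}$, and $\mathbb E(\mathcal G_\lambda f([d])-f([d]))^2\to0$.*

The Bayes risk is therefore attained asymptotically by a learner with $\mathrm{FI}\le2\lambda^2/d$ for every design, response vector and test point.

## 5 Conclusion

We identified optimal ways to stabilize a black-box learner. With unrestricted refitting, stability on favorable datasets extends to all datasets, with no change in the favorable predictions and a sharp factor of $2$. With $Q$ refits, the best guarantee is the bagging bound divided by $\log Q$, down to an explicit floor. Both optima come from letting two opposing players choose the discarded features.

The results concern scalar predictions, and we do not know whether a dimension-free version holds for vector outputs. The polynomial in Theorem 2(c) is large, and we have not optimized it.

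## References

- Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.
- Belovs, A. (2012). Learning-graph-based quantum algorithm for $k$-distinctness. *FOCS*.
- Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Private algorithms can always be extended. Preprint.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Calder, J. and Ettehad, M. (2022). Hamilton–Jacobi equations on graphs with applications to semi-supervised learning and data depth. *JMLR* 23.
- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. Preprint.
- Cummings, R. and Durfee, D. (2020). Individual sensitivity preprocessing for data privacy. *SODA*.
- Feige, U., Mirrokni, V. and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
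- Jha, M. and Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.* 42.
- Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *JMLR* 23.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
- Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.
- Ma, Y. and Sun, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.
- Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.
- Steinke, G. F. and Steinke, T. (2025). Privately estimating black-box statistics. Preprint.

# Appendix

## S.1 Useful Lemmas

**Lemma S.1 (Deletion cost).**

*(a) The function $\operatorname{cost}$ is convex, takes values in $[0,d]$, and vanishes at the point mass $\delta_\varnothing$. If $j\sim p$ and then $R\sim\mu_j$, the law of $\{j\}\cup R$ has cost at most $\|p\|_2+\sum_jp_j\operatorname{cost}(\mu_j)$.*

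*(b) Deleting a uniform $m$-subset of a pool of $m'$ features costs at most $2m/\sqrt{m'}$.*

*(c) If $g$ is $K$-stable below $S$ and $R\sim\mu$, then $|\mathbb Eg(S\setminus R)-g(S)|\le\sqrt K\operatorname{cost}(\mu)$.*

*(d) If $\sum_jp_j(g(S-j)-g(S))\le\lambda\|p\|_2$ for every probability vector $p$ on $S$, then $\sum_{j\in S}(g(S-j)-g(S))_+^2\le\lambda^2$.*

*Proof.* (a) A free move mixes strategies, which gives convexity. Any law can be produced by drawing the set in a free move and then deleting its elements one at a time, for at most $d$ in total. The last claim follows by concatenating strategies.

(b) Successive uniform deletions cost
$$\sum_{i=m'-m+1}^{m'}i^{-1/2}\le2\big(\sqrt{m'}-\sqrt{m'-m}\big)\le2m/\sqrt{m'}.$$

(c) Suppose the remaining set is $U$. A paid move changes $g$ in conditional expectation by $\sum_{j\in U}p_j(g(U-j)-g(U))$. By Cauchy–Schwarz, this is at most $\sqrt K\|p\|_2$ in absolute value. Sum over the moves and take the infimum over strategies.

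(d) If the positive parts are not all zero, take $p_j$ proportional to $(g(S-j)-g(S))_+$. ∎

**Lemma S.2 (Bagging).** *For every $g$,*
$$\mathcal I(\mathcal B_qg)(S)\le\frac q{1-q}\operatorname{Var}g(S\setminus Z_q)\quad(q<1),\qquad \mathcal I(\mathcal B_qg)(S)\le q\,\mathbb E\,\mathcal Ig(S\setminus Z_q).$$

*Proof.* The first bound is that of Soloff et al. (2024) and Ma and Sun (2026), for independent subsampling. The variables $\chi_j=\mathbf 1\{j\in Z_q\}/(1-q)-1$ are independent and centered, with variance $q/(1-q)$. With $U=S\setminus Z_q$,
$$\mathcal B_qg(S-j)-\mathcal B_qg(S)=\mathbb E[g(U)\chi_j]=\mathbb E\big[\mathbf 1\{j\in U\}(g(U-j)-g(U))\big].$$
Apply Bessel's inequality to the first expression and Cauchy–Schwarz to the second. ∎

**Lemma S.3 (Symmetry of the game).** *We have $\mathcal G_\lambda(-f)=-\mathcal G_\lambda f$ and $V_{b,a}(-f)=-V_{a,b}f$. The game defining $V_{a,b}f(S)$ has a saddle point.*

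*Proof.* Both identities say that the supremum and infimum in (2) can be exchanged.

For $\mathcal G_\lambda$, let each player choose a pair $(\mu,v)$ with $\operatorname{cost}(\mu)\le v\le d$ and pay $\lambda v$. These pairs form a bounded convex set in finite dimension, and the payoff is affine in each player's pair. Passing to the closure changes no supremum or infimum, so the minimax theorem applies.

For $V_{a,b}$, the payoff is continuous and concave–convex on the compact simplices $\{\mu\ll P_a\}$ and $\{\nu\ll P_b\}$. It therefore has a saddle point. ∎

## S.2 Proof of Theorem 1

**(a)** Let $\lambda=\sqrt K$ and $g=\mathcal G_\lambda f$. Fix a probability vector $p$ on $S$ and $\eta>0$. For each $j\in S$, choose a law $\mu_j$ that secures the first player at least $g(S-j)-\eta$ in the game at $S-j$.

In the game at $S$, let the first player draw $j\sim p$, then $R\sim\mu_j$, and discard $\{j\}\cup R$. By Lemma S.1(a), the payoff against any $\nu$ is at least
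$$\sum_jp_j\Big\{\mathbb E_{\mu_j,\nu}f\big((S-j)\setminus(R\cup R')\big)-\lambda\operatorname{cost}(\mu_j)+\lambda\operatorname{cost}(\nu)\Big\}-\lambda\|p\|_2 .$$
Each term in braces is at least $g(S-j)-\eta$. Letting $\eta\to0$ gives
$$g(S)\ge\sum_jp_jg(S-j)-\lambda\|p\|_2 .$$
By Lemma S.1(d), $\sum_j(g(S-j)-g(S))_+^2\le K$. The same argument for $-f$, together with Lemma S.3, bounds the negative parts by $K$. Adding the two bounds proves (a).

**(b)** Taking $\mu=\delta_\varnothing$ in (2) bounds $\mathcal G_\lambda f(S)$ from below. Doing the same for $-f$ bounds it from above. For every $\lambda>0$, this gives
$$|\mathcal G_\lambda f(S)-f(S)|\le\sup_\mu\big\{|\mathbb E_\mu f(S\setminus R)-f(S)|-\lambda\operatorname{cost}(\mu)\big\}.\tag{S.1}$$
Replacing $f$ by $h$ changes the absolute value on the right by at most $2\max_{U\subseteq S}|f(U)-h(U)|$. Lemma S.1(c), applied to $h$, completes the proof.

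**(c)** Take a strategy with expected payment $v$. Each paid move costs at least $d^{-1/2}$, so the strategy makes more than $\ell$ paid moves with probability at most $v\sqrt d/\ell$. Stop it after $\ell$ paid moves. By the proof of Lemma S.1(c), the stopped strategy changes $f$ in expectation by at most $v\sqrt K$. Since $f\in[0,1]$, the later moves contribute at most $v\sqrt d/\ell$. The right side of (S.1) is therefore zero.

**(d)** Let $a=\sqrt{2K/d}$, and choose $a_j\in\{-a,a\}$ with $\sum_ja_j=0$. Set $f([d])=0$. For $R\ne\varnothing$, let $f([d]\setminus R)$ be the average $\bar a_R$ of the $a_j$ over $R$. For such $R$,
$$\mathcal If([d]\setminus R)=\sum_{j\notin R}\frac{(a_j-\bar a_R)^2}{(|R|+1)^2}\le\frac{d(a^2+\bar a_R^2)}4\le K.$$
So $f$ is $K$-stable below every set $[d]-j$, and the stabilizer must return $a_j$ there. Whatever value $z$ it returns at $[d]$, its total instability is $\sum_j(a_j-z)^2\ge da^2=2K$. ∎

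## S.3 Proof of Theorem 2

We use the Gibbs variational formula
$$\max_\mu\big\{\mathbb E_\mu\varphi-\mathrm{KL}(\mu\|P)/L\big\}=\frac1L\log\mathbb E_Pe^{L\varphi},$$
whose maximizer has density proportional to $e^{L\varphi}$. We also use that the union of independent sets with laws $P_a$ and $P_b$ has law $P_{ab}$.

**(b)** Let the second player choose $\nu=P_b$. The Gibbs formula and Jensen's inequality give
$$V_{a,b}f(S)\le\frac1L\log\mathbb Ee^{L\mathcal B_bf(S\setminus Z_a)}\le\frac1L\log\mathbb Ee^{Lf(S\setminus Z_{ab})}.$$
Applying Jensen's inequality to the outer average in (3) proves the upper bound. The lower bound follows by applying this to $-f$. In particular, $0\le V_{a,b}f\le1$.

**(a)** *Step 1: two recursions.* Let $g=V_{a,b}f$. We claim that
$$V_{a\theta,b}f(S)\ge\frac1L\log\mathbb Ee^{Lg(S\setminus Z_\theta)},\qquad V_{a,b\theta}f(S)\le-\frac1L\log\mathbb Ee^{-Lg(S\setminus Z_\theta)}.\tag{S.2}$$
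Let the first player draw $Z$ from a law $\pi$, then draw $R$ from an optimal law $\mu_Z$ for the game $V_{a,b}f(S\setminus Z)$, and discard $Z\cup R$. By the chain rule and data processing, the divergence of the law of $Z\cup R$ from $P_{a\theta}$ is at most
$$\mathrm{KL}(\pi\|P_\theta)+\mathbb E_\pi\mathrm{KL}(\mu_Z\|P_a).$$
The payoff against any $\nu$ is therefore at least $\mathbb E_\pi g(S\setminus Z)-\mathrm{KL}(\pi\|P_\theta)/L$. Maximizing over $\pi$ proves the first inequality. The second follows from Lemma S.3.

*Step 2: a telescoping sum.* Put
$$g_i=V_{\theta^i,\theta^{M-1-i}}f,\qquad T_i=V_{\theta^i,\theta^{M-i}}f(S),\qquad Y_i=g_i(S\setminus Z_\theta).$$
Write $t=\log(1/q_2)\le\log2$, so that $\theta=e^{-t/M}$. Since $g_i\in[0,1]$,
$$\operatorname{Var}Y_i\le\mathbb P(Z_\theta\ne\varnothing)\le dt/M\le L^{-2}.$$
For an independent copy $Y_i'$,
$$\mathbb Ee^{LY_i}\,\mathbb Ee^{-LY_i}=\mathbb E\cosh\big(L(Y_i-Y_i')\big)\ge1+L^2\operatorname{Var}Y_i.$$
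Subtract the two inequalities in (S.2), and use $\log(1+x)\ge x\log2$ on $[0,1]$. This gives
$$T_{i+1}-T_i\ge(\log2)\,L\operatorname{Var}Y_i .$$
Since $T_M-T_0\le1$, we obtain
$$\sum_{i=0}^{M-1}\operatorname{Var}Y_i\le\frac1{L\log2}.\tag{S.3}$$

*Step 3: from variance to instability.* Let $\bar g=M^{-1}\sum_i\mathcal B_\theta g_i$. We have $\theta/(1-\theta)\le M/t$. Convexity of $\mathcal I$, the first bound in Lemma S.2, and (S.3) give
$$\mathcal I\bar g(S)\le\frac1{Lt\log2}\qquad\text{for every }S.$$
Since $\mathcal H_{q,L}f=\mathcal B_{q_1}\bar g$, the second bound in Lemma S.2 gives $\mathcal I(\mathcal H_{q,L}f)\le q_1/(Lt\log2)$.

If $q\ge1/2$, then $q_1/t\le1/(1-q)\le2q/(1-q)$. If $q<1/2$, then $q_1/t=2q/\log2$. Part (a) follows because $2/(\log2)^2<5$.

**(c)** We first estimate one value $V=V_{a,b}f(S)$. Draw $Z_1,\dots,Z_N\sim P_a$ and $Z_1',\dots,Z_N'\sim P_b$ independently. Make the $N^2$ calls $f(S\setminus(Z_i\cup Z_k'))$. Let $\widehat V$ be the value of the same penalized game on this matrix, with uniform reference laws on its rows and columns.

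Let $\mu^*$ be the first player's law at a saddle point of the original game. By the Gibbs formula, $w=d\mu^*/dP_a$ lies in $[e^{-L},e^L]$. With $\varphi(z')=\mathbb E_{\mu^*}f(S\setminus(R\cup z'))$,
$$V=-\frac1L\mathrm{KL}(\mu^*\|P_a)-\frac1L\log\mathbb Ee^{-L\varphi(Z_1')}.\tag{S.4}$$

In the sampled game, let the first player use the weights $\hat\mu_i=w(Z_i)/(N\bar w)$, where $\bar w=N^{-1}\sum_iw(Z_i)\ge e^{-L}$. Write $\|\cdot\|$ for the root mean square, and put $\varepsilon=2e^{2L}/\sqrt N$. For any fixed function with $|\zeta|\le1$, the variables $w(Z_i)(\zeta(Z_i)-\mathbb E_{\mu^*}\zeta)$ are independent, centered and bounded by $2e^L$. Hence
$$\Big\|\sum_i\hat\mu_i\zeta(Z_i)-\mathbb E_{\mu^*}\zeta\Big\|\le\varepsilon.\tag{S.5}$$

We compare each term of (S.4) with its sampled counterpart.

- The divergence of $\hat\mu$ from the uniform law is $\sum_i\hat\mu_i\log w(Z_i)-\log\bar w$. Apply (S.5) to $\zeta=L^{-1}\log w$, and note that $\|\log\bar w\|\le e^L\|\bar w-1\|\le\varepsilon$. The first term has error at most $2\varepsilon$.
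- The second player's best response gives $-L^{-1}\log\big(N^{-1}\sum_ke^{-L\hat\varphi(Z_k')}\big)$, where $\hat\varphi$ is defined like $\varphi$ with $\hat\mu$ in place of $\mu^*$. The arguments of both logarithms are at least $e^{-L}$. Applying (S.5) conditionally on each $Z_k'$ bounds the error by $(e^L/L)(L\varepsilon+N^{-1/2})\le2e^L\varepsilon$.

Thus $\|(V-\widehat V)_+\|\le8e^{3L}/\sqrt N$. Exchanging the players bounds the negative part in the same way, so $\|V-\widehat V\|\le12e^{3L}/\sqrt N$.

Finally, draw the index $i$ and the outer discarded set in (3) independently $N$ times, and average the resulting estimates. This adds at most $N^{-1/2}$ to the error and uses $N^3$ calls in total. ∎

## S.4 Proofs of Results in Section 3.3

Clipping to $[0,1]$ harms neither accuracy nor stability, so we assume that all outputs lie in $[0,1]$. If $W$ guarantees $K'$, then the mean output $S\mapsto\mathbb EWf(S)$ is $K'$-stable by Jensen's inequality.

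**Lemma S.4 (Hidden partition).** *Let $1\le s<d$, $\rho=s/(d-s)$, $Q\ge2$, and*
$$m=\Big\lceil\sqrt{16d\log(16Q)/\rho}\Big\rceil.$$
*Assume $m\le d/2$. Let $f_0\equiv0$ and $f_1(U)=\psi(|U|)$, where $\psi$ takes values in $[0,1]$ and vanishes below $s$. Suppose that $W$ makes at most $Q$ calls, guarantees $K'$, and satisfies*
$$\mathbb EWf_0([d])\le\tfrac18,\qquad \mathbb EWf_1(S)\ge\tfrac58\quad\text{whenever }|S|=d-m.$$
*Then $K'\ge d/(100m^2)\gtrsim\rho/\log Q$.*

*Proof.* Let $\omega\in\{-1,0,1\}^d$ be a uniform arrangement of $\lfloor d/2\rfloor$ entries $+1$, equally many entries $-1$, and one zero if $d$ is odd. Write $\omega(U)=\sum_{j\in U}\omega_j$, and define
$$f_\omega(U)=\psi(|U|)\,\mathbf 1\{\omega(U)\le-m|U|/(2d)\}.$$
Let $R$ be a uniform $m$-subset of $\{j:\omega_j=1\}$. We show that $f_\omega$ looks like $f_0$ from $[d]$ and like $f_1$ from $[d]\setminus R$.

A sum of $v$ draws without replacement from a population in $[-1,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2v)}$, and the lower tail obeys the same bound (Hoeffding, 1963). For a population of size at most $d$, passing to the complement lets us replace $v$ by $\min\{v,d-v\}\le2v(d-v)/d$. Thus, for $s\le v<d$, a one-sided deviation of $mv/(2d)$ has probability at most
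$$\exp\Big(-\frac{m^2v}{16d(d-v)}\Big)\le\exp\Big(-\frac{m^2\rho}{16d}\Big)\le\frac1{16Q}.\tag{S.6}$$
For $v=d$, the probability is zero.

Fix the seed of $W$ and run it on $f_0$ at $[d]$. Its calls do not depend on $\omega$, and $\omega(U)$ has mean zero for each called set $U$. By (S.6), $f_\omega$ and $f_0$ agree on all calls with probability at least $15/16$. In that event, the two runs coincide. Hence
$$\mathbb EWf_\omega([d])\le3/16.$$

Next condition on $R$ and the seed, and run $W$ on $f_1$ at $[d]\setminus R$. The remaining entries of $\omega$ are uniformly arranged and sum to $-m$. For each called set $U$, the mean of $\omega(U)$ is therefore at most $-m|U|/d$. By (S.6), $f_\omega$ and $f_1$ agree on all calls with probability at least $15/16$. Hence
$$\mathbb EWf_\omega([d]\setminus R)\ge9/16.$$

For each fixed $\omega$, the law of $R$ costs at most $2m\sqrt{3/d}$ by Lemma S.1(b). Apply Lemma S.1(c) to the mean output and average over $\omega$. This gives $3/8\le2m\sqrt{3K'/d}$, so $K'\ge d/(100m^2)$. Finally, $m^2\le64d\log(16Q)/\rho$. ∎

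**Proof of Theorem 3.** Put $\rho=s/(d-s)$ and $s_0=\min\{s,d-s\}$.

*Lower bound.* Take $\psi(v)=\mathbf 1\{v\ge s\}$. By faithfulness, the mean outputs for $f_0$ and $f_1$ differ by at least $3/4$ at $[d]$. They coincide at every set of size $s-1$, because $f_0$ and $f_1$ agree on its subsets. Deleting $d-s+1$ uniform features costs at most $4(d-s)/\sqrt d$. Applying Lemma S.1(c) to both mean outputs gives $3/4\le8(d-s)\sqrt{K'/d}$. Therefore
$$K'\gtrsim\frac d{(d-s)^2}\ge\frac\rho{s_0}.\tag{S.7}$$

Let $m$ be as in Lemma S.4. If $m\le(d-s)/2$, faithfulness implies the hypotheses of that lemma, so $K'\gtrsim\rho/\log Q$. Otherwise, (S.7) gives $K'\gtrsim d/m^2\gtrsim\rho/\log Q$. Together with (S.7), this proves the lower bound.

*Upper bound.* Use $\mathcal H_{q',L}$ with
$$q'=\frac{s+s_0/4}{(d+s)/2},\qquad L=\min\Big\{\frac{s_0}{100},\frac{\log Q}{200}\Big\}.$$
Then $q'/(1-q')\le5\rho$. Taking $C_0$ large ensures that $d$ is large and $L\ge12$.

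A binomial variable with $\lceil(d+s)/2\rceil$ trials and success probability $q'$ has mean at least $s+s_0/4$ and variance at most $3s_0$. Bernstein's inequality therefore gives
$$\mathbb P(|S\setminus Z_{q'}|<s)\le e^{-s_0/100}\le e^{-L}\qquad\text{for }|S|\ge(d+s)/2.$$
In the situation of Definition 5, Theorem 2(b) now yields $|\mathcal H_{q',L}f(S)-z|\le(\log2)/L\le1/16$.

Apply Theorem 2(c) with $N=\lceil169d^2e^{6L}\rceil$. The root mean squared error is at most $1/d$, so the estimate $\widehat{\mathcal H}f$ is $s$-faithful. It makes $O(d^6e^{18L})=O(Q^{6/7+9/100})$ calls, which is at most $Q$ for large $d$. Under any coupling of the seeds,
$$\mathbb E\,\mathcal I(\widehat{\mathcal H}f)(S)\le3\,\mathcal I(\mathcal H_{q',L}f)(S)+6/d.\tag{S.8}$$
The right side is $O(\rho/L)$ by Theorem 2(a) and the inequality $1/d\le\rho/s_0$. ∎

**Proof of Corollary 1.** For the lower bound, put
$$\ell=\sqrt{d/K},\qquad s=d-\lceil\ell\rceil,\qquad \psi(v)=\big(1-(d-v)/\ell\big)_+.$$
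Both $f_0$ and $f_1$ are $K$-stable, and $\rho\asymp\sqrt{Kd}$. In Lemma S.4 we have $m\lesssim\sqrt{\ell\log Q}$, so $m\le\ell/4$ when $c$ is small enough. Then $\psi(d-m)\ge3/4$, and the accuracy assumption gives the hypotheses of that lemma.

For the upper bound, let $f$ be $K$-stable below $S$. Delete each feature after an independent standard exponential time, and let $U_t$ be the set remaining at time $t$. Write $\Delta_j=f(U_t-j)-f(U_t)$. Since $e^x-1\le|x|+e^Lx^2$ for $|x|\le L$,
$$\frac{\partial}{\partial t}\mathbb Ee^{\pm Lf(U_t)}=\mathbb E\Big[e^{\pm Lf(U_t)}\sum_{j\in U_t}\big(e^{\pm L\Delta_j}-1\big)\Big]\le\big(L\sqrt{Kd}+L^2e^LK\big)\mathbb Ee^{\pm Lf(U_t)}.$$
Integrating and using Theorem 2(b) with $q=e^{-t}$ gives
$$|\mathcal H_{q,L}f(S)-f(S)|\le t\big(\sqrt{Kd}+Le^LK\big).$$

Choose $L=(\log d)/8$ and $t=1/(32\sqrt{Kd})$. Since $Le^L\le d^{1/4}\le\sqrt{d/K}$, this error is at most $1/16$. Estimation to within $1/d$ takes $O(d^6e^{18L})\le d^9$ calls. Since $q/(1-q)\le1/t$, Theorem 2(a) and the bound in (S.8) give the guarantee $O(\sqrt{Kd}/\log d)$. ∎

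## S.5 Proofs of Results in Section 4

**Proof of Theorem 4.** Let $g$ be almost surely $K$-stable with finite risk. The function $h(S)=\mathbb E[y\,g(S)]$ is $K$-stable by Jensen's inequality, and it vanishes on void sets. Lemma S.1(c) gives $h([d])\le\sqrt K\,u([d])$. Hence
$$\mathbb E(g([d])-y)^2=\mathbb E\big(1-y\,g([d])\big)^2\ge\big(1-\sqrt K\,u([d])\big)_+^2.$$

We turn to attainment. Subsets of void sets are void, so $u$ is increasing. Lemma S.1(a) gives $u(S)\le\|p\|_2+\sum_jp_ju(S-j)$. Lemma S.1(d), applied to $-u$, then shows that $u$ is $1$-stable. Consequently, $\phi=\min\{1,\sqrt K\,u\}$ is $K$-stable and vanishes on void sets.

When $y=1$, the Bayes rule is increasing, so the first player does best by deleting nothing. Thus
$$\mathcal G_{\sqrt K}f(S)=\inf_\nu\big\{\mathbb P(S\setminus R'\text{ is sufficient})+\sqrt K\operatorname{cost}(\nu)\big\}.$$
This is at most $\phi(S)$, as one sees by taking $\nu=\delta_\varnothing$ or a law that always reaches a void set. It is at least $\phi(S)$ by Lemma S.1(c), because $\phi\le\mathbf 1\{\text{sufficient}\}$.

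By Lemma S.3, $\mathcal G_{\sqrt K}f=y\phi$ for both values of $y$. This function is $K$-stable and has the stated risk. ∎

**Proof of Corollary 2.** Call the copies of one sign a *group*. A set is void exactly when it misses an entire group, and is sufficient otherwise.

*Upper bound on $K_0$.* Let $K=2(2k)^{1/(2^r-1)}$, $w_0=1$, and $w_i=iw_{i-1}^2/K$. The numbers $v_i=(i+2)w_i/K$ satisfy $v_0=2/K\le1$ and $v_i\le v_{i-1}^2$. Hence $w_i/w_{i-1}\le v_{i-1}\le1$ and
$$w_r\le(2/K)^{2^r-1}=1/(2k).$$
If $S$ contains $i_l$ copies from group $l$, set
$$\Phi(S)=\min\Big\{1,\sum_{l=1}^kw_{i_l}\Big\}.$$
When $\Phi(S)=1$, deletions do not change $\Phi$. Otherwise,
$$\mathcal I\Phi(S)\le\sum_li_l\,w_{i_l-1}^2=K\sum_lw_{i_l}\le K.$$
So $\Phi$ is $K$-stable. It equals $1$ on void sets and is at most $1/2$ at $[d]$. Lemma S.1(c) gives $u([d])\ge1/(2\sqrt K)$, that is, $K_0\le4K$.

*Lower bound on $K_0$.* Let $b=\lfloor k^{1/(2^r-1)}\rfloor$ and $m_i=b^{2^i-1}$. Start with $m_r\le k$ active groups. In stage $i=r,\dots,1$, form a pool containing one remaining copy from each of the $m_i$ active groups. Delete a uniform $m_{i-1}$-subset of the pool, and keep only the affected groups active.

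Since $m_0=1$, one group loses all $r$ copies. By Lemma S.1(b), each stage costs at most $2m_{i-1}/\sqrt{m_i}=2/\sqrt b$. Thus $K_0\ge b/(4r^2)\ge k^{1/(2^r-1)}/(8r^2)$.

*Bagging.* Risk at most $1/4$ forces $\mathbb E[y\,\mathcal B_qg([d])]\ge1/2$. Only sufficient subsamples contribute to this expectation, so
$$\big(1-(1-q)^r\big)^k\ge1/2.$$
Hence $1-q\le k^{-1/r}$, which proves the bound on $q/(1-q)$.

Now let $m=\lfloor k^{1/r}\rfloor\ge2$. Let $S$ contain one copy from each of $m$ groups and all copies from the others. The bagged Bayes rule at $S$ has absolute value at least $q^m/2\ge(1-1/m)^m/2\ge1/8$. Removing any of the $m$ single copies makes it zero, so its total instability is at least $m/64$. ∎

**Proof of Proposition 1.** Let $\mathbf A=(\mathbf X^\top\mathbf X+\tau\mathbf I)^{-1}$ and $\hat{\boldsymbol\beta}=\mathbf A\mathbf X^\top\mathbf y$. Minimizing the ridge objective subject to $\boldsymbol\beta_R=0$ gives
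$$f([d])-f([d]\setminus R)=(\mathbf A\mathbf x)_R^\top(\mathbf A_{RR})^{-1}\hat{\boldsymbol\beta}_R,\qquad\|(\mathbf A_{RR})^{-1}\|_{\rm op}\le\|\mathbf X\|_{\rm op}^2+\tau.$$

For any vector $\mathbf v$, the function $S\mapsto\sum_{j\in S}v_j^2$ is $\|\mathbf v\|_4^4$-stable. Lemma S.1(c) therefore gives $\mathbb E_\mu\|\mathbf v_R\|_2^2\le\|\mathbf v\|_4^2\operatorname{cost}(\mu)$. By Cauchy–Schwarz,
$$\mathbb E_\mu|f([d]\setminus R)-f([d])|\le\Lambda\operatorname{cost}(\mu),\qquad\Lambda=(\|\mathbf X\|_{\rm op}^2+\tau)\,\|\mathbf A\mathbf x\|_4\,\|\hat{\boldsymbol\beta}\|_4 .$$
By (S.1), $\mathcal G_\lambda f([d])=f([d])$ whenever $\Lambda\le\lambda$.

Given $\mathbf X$, each of $\tau\mathbf A\mathbf x$ and $\sqrt d\,\hat{\boldsymbol\beta}$ is centered Gaussian with covariance at most $\mathbf I$. For the second vector, this holds because $\hat{\boldsymbol\beta}$ is the posterior mean. Each has expected $\ell_4$ norm at most $(3d)^{1/4}$. By Gaussian concentration, with probability $1-e^{-\Omega(\sqrt d)}$ both norms are at most $2d^{1/4}$ and $\|\mathbf X\|_{\rm op}\le\sqrt n+\sqrt d+d^{1/4}$. On this event,
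$$\Lambda\le4\big(1+\|\mathbf X\|_{\rm op}^2/\tau\big)\le\lambda$$
for large $d$.

Outside this event, (S.1) bounds the difference between the two predictions by
$$2\max_U|f(U)|\le2\|\mathbf x\|_2\|\mathbf y\|_2/\sqrt\tau.$$
The fourth moment of this bound grows polynomially in $d$. Cauchy–Schwarz then gives convergence in mean square. ∎
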